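\documentclass[11pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\Expect}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\KL}{KL}

\title{A one-variable proof of the relation between Bregman divergence and value in regularized Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
O'Donoghue showed that, in a regularized Markov decision process, the expected Bregman divergence from a policy to the optimal policy is at most the normalized value gap, with equality when the optimal policy has full support. This note gives a short proof that needs no lemmas: the two sides differ by the derivative of a function of one real variable at a point where that function is maximal.
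\end{abstract}

We adopt the setting and notation of \cite{odonoghue2022}. Fix a Markov decision process (MDP) with finite state and action sets $\Sc$ and $\Ac$, transition probabilities $P(s' \mid s,a)$, rewards $r(s,a)$, initial distribution $\rho$ and discount $\gamma \in [0,1)$. A policy $\pi$ assigns to each state $s$ a point $\pi(s,\cdot)$ of the probability simplex $\Delta(\Ac)$. Given a continuous regularizer $\Omega : \Delta(\Ac) \to \reals$, the values of $\pi$ are defined by
\begin{equation}
\label{e-val}
\begin{aligned}
Q_\Omega^\pi(s,a) &= r(s,a) + \gamma \sum_{s'} P(s' \mid s,a) V_\Omega^\pi(s'), \\
V_\Omega^\pi(s) &= Q_\Omega^\pi(s,\cdot)^\top \pi(s,\cdot) - \Omega(\pi(s,\cdot)),
\end{aligned}
\end{equation}
and the optimal values by
\begin{equation}
\label{e-opt}
\begin{aligned}
Q_\Omega^\star(s,a) &= r(s,a) + \gamma \sum_{s'} P(s' \mid s,a) V_\Omega^\star(s'), \\
V_\Omega^\star(s) &= \max_{p \in \Delta(\Ac)} \left( Q_\Omega^\star(s,\cdot)^\top p - \Omega(p) \right).
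\end{aligned}
\end{equation}
Let $\pi_\Omega^\star(s,\cdot)$ be a maximizer in \eqref{e-opt}. The discounted state distribution $\mu^\pi \in \Delta(\Sc)$ is defined by the flow equation
\begin{equation}
\label{e-mu}
\mu^\pi(s') - \gamma \sum_{s,a} \mu^\pi(s) \pi(s,a) P(s' \mid s,a) = (1-\gamma) \rho(s'), \quad s' \in \Sc,
\end{equation}
and, whenever $\Omega$ is differentiable at $p'$, the \emph{Bregman divergence} from $p$ to $p'$ is
\begin{equation}
\label{e-bregman}
D_\Omega(p,p') = \Omega(p) - \Omega(p') - \nabla \Omega(p')^\top (p - p').
\end{equation}

These four definitions are all we need. The following statement contains \cite[Theorem~1]{odonoghue2022}, where $\Omega$ is taken to be strictly convex and continuously differentiable, and equality is asserted in the relative interior case.

\begin{thm}
\label{t-main}
Suppose that $\Omega$ is differentiable at $\pi_\Omega^\star(s,\cdot)$ for each $s \in \Sc$. Then every policy $\pi$ satisfies
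\begin{equation}
\label{e-main}
\Expect_{s \sim \mu^\pi} D_\Omega(\pi(s,\cdot), \pi_\Omega^\star(s,\cdot)) \leq (1-\gamma) \Expect_{s \sim \rho} \left( V_\Omega^\star(s) - V_\Omega^\pi(s) \right).
\end{equation}
Equality holds if $\pi(s,a) = 0$ whenever $\pi_\Omega^\star(s,a) = 0$. In particular, it holds for every $\pi$ if $\pi_\Omega^\star(s,\cdot) \in \relint(\Delta(\Ac))$ for all $s$.
\end{thm}

\begin{proof}
Let $\pi_t = \pi_\Omega^\star + t(\pi - \pi_\Omega^\star)$. For those $t$ at which $\pi_t$ is a policy, which include all of $[0,1]$, set
\[
\phi(t) = \Expect_{s \sim \mu^\pi} \left( Q_\Omega^\star(s,\cdot)^\top \pi_t(s,\cdot) - \Omega(\pi_t(s,\cdot)) \right).
\]
The first term is affine in $t$, so it drops out of $\phi(0) + \phi'(0) - \phi(1)$, and by \eqref{e-bregman} what remains is
\begin{equation}
\label{e-left}
\phi(0) + \phi'(0) - \phi(1) = \Expect_{s \sim \mu^\pi} D_\Omega(\pi(s,\cdot), \pi_\Omega^\star(s,\cdot)).
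\end{equation}
Next let $\delta = V_\Omega^\star - V_\Omega^\pi$. By \eqref{e-val} and \eqref{e-opt}, the expression averaged in $\phi$ equals $V_\Omega^\star(s)$ at $t=0$ and $V_\Omega^\pi(s) + \gamma \sum_{a,s'} \pi(s,a) P(s' \mid s,a) \delta(s')$ at $t=1$. Hence, by \eqref{e-mu},
\begin{equation}
\label{e-right}
\begin{aligned}
\phi(0) - \phi(1) &= \sum_{s'} \Big( \mu^\pi(s') - \gamma \sum_{s,a} \mu^\pi(s) \pi(s,a) P(s' \mid s,a) \Big) \delta(s') \\
&= (1-\gamma) \Expect_{s \sim \rho}\, \delta(s).
\end{aligned}
\end{equation}
So the left side of \eqref{e-main} minus the right side is $\phi'(0)$. But $\phi$ is maximal at $t=0$ by \eqref{e-opt}, and therefore $\phi'(0) \leq 0$. If $\pi$ vanishes wherever $\pi_\Omega^\star$ does, then $\pi_t$ is a policy for small negative $t$ as well, and therefore $\phi'(0) = 0$.
\end{proof}

The support condition gives equality for sparse optimal policies too, as long as $\pi$ uses only their actions. Without it the inequality can be strict. For example, with one state, $\gamma = 0$, $r = (2,0)$, $\Omega(p) = \frac12 \|p\|_2^2$ and $\pi = (0,1)$, we have $\pi_\Omega^\star = (1,0)$ and $\phi(t) = \frac32 - t - t^2$, and \eqref{e-main} reads $1 \leq 2$.

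Because differentiability is required only at the optimal policy, Theorem~\ref{t-main} applies as it stands to negative entropy, which has no gradient on the boundary of the simplex. This recovers the corollary in \cite{odonoghue2022}; the appendix contains the routine check.

\begin{cor}
\label{c-kl}
If $\Omega(p) = \tau \sum_a p_a \log p_a$ with $\tau > 0$, then every policy $\pi$ satisfies
\[
\Expect_{s \sim \mu^\pi} \KL\left( \pi(s,\cdot) \,\|\, \pi_\Omega^\star(s,\cdot) \right) = \frac{1-\gamma}{\tau} \Expect_{s \sim \rho} \left( V_\Omega^\star(s) - V_\Omega^\pi(s) \right).
\]
\end{cor}

The only earlier proof we know that covers general regularizers together with optimal policies on the boundary is the original one \cite{odonoghue2022}. It rests on three lemmas: an identity obtained by inverting the linear system \eqref{e-mu}, a regularized performance difference lemma deduced from that identity, and a property of normal cones at relative interior points, proved by contradiction. It also uses the normal cone form of the optimality conditions and, in order to apply the performance difference lemma, the fact that $V_\Omega^\star$ is the value function of $\pi_\Omega^\star$. The proof above invokes none of these. It tests optimality along a single line, so one-variable calculus settles both the inequality and the equality. It never evaluates $\pi_\Omega^\star$ as a policy, so it has no use for a comparison of two policies' value functions. And it uses \eqref{e-mu} as written, so nothing is inverted.

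The individual steps are classical, and what we contribute is the shorter route through $\phi$. Equation \eqref{e-left} expresses the familiar fact that a Bregman divergence ignores affine terms, and the case $\gamma = 0$ of the theorem is the known comparison between Fenchel--Young losses and Bregman divergences \cite[Section~3.2]{blondel2020}. The cancellation in \eqref{e-right} is the one that underlies the performance difference lemma \cite{kakade2002} and its Bellman residual variants. Corollary~\ref{c-kl} is the soft suboptimality lemma of Mei et al.\ \cite[Lemma~26]{mei2020}. Zhu, Gao and Li \cite[Lemma~1]{zhu2026} obtain a statewise form of it by subtracting the two Bellman equations, as we do, but they rely on the closed form of the optimal policy under entropy regularization. For other regularizers, Jeon et al.\ \cite[Lemma~1]{jeon2021} reduce the objective to a discounted sum of Bregman divergences when the reward is built from the tangent of $\Omega$ at a target policy. Schlaginhaufen and Kamgarpour \cite[Proposition~3.4]{schlaginhaufen2024} identify the value gap with a Bregman divergence between occupancy measures, assuming a steep regularizer and positive occupancy of every state.

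\begin{thebibliography}{9}

\bibitem{blondel2020}
M.~Blondel, A.~F.~T. Martins, and V.~Niculae.
\newblock Learning with {F}enchel-{Y}oung losses.
\newblock {\em Journal of Machine Learning Research}, 21, 2020. arXiv:1901.02324.

\bibitem{jeon2021}
W.~Jeon, C.-Y. Su, P.~Barde, T.~Doan, D.~Nowrouzezahrai, and J.~Pineau.
\newblock Regularized inverse reinforcement learning.
\newblock In {\em International Conference on Learning Representations}, 2021. arXiv:2010.03691.

\bibitem{kakade2002}
S.~Kakade and J.~Langford.
\newblock Approximately optimal approximate reinforcement learning.
\newblock In {\em International Conference on Machine Learning}, 2002.

\bibitem{mei2020}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans.
\newblock On the global convergence rates of softmax policy gradient methods.
\newblock In {\em International Conference on Machine Learning}, 2020. arXiv:2005.06392.

\bibitem{odonoghue2022}
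B.~O'Donoghue.
\newblock On the connection between {B}regman divergence and value in regularized {M}arkov decision processes.
\newblock arXiv:2210.12160, 2022.

\bibitem{schlaginhaufen2024}
A.~Schlaginhaufen and M.~Kamgarpour.
\newblock Towards the transferability of rewards recovered via regularized inverse reinforcement learning.
\newblock In {\em Advances in Neural Information Processing Systems}, 2024. arXiv:2406.01793.

\bibitem{zhu2026}
Z.~Zhu, R.~Gao, and S.~Li.
\newblock Global convergence of {W}asserstein policy gradient for entropy-regularized reinforcement learning.
\newblock arXiv:2605.26078, 2026.

\end{thebibliography}

\appendix
\section{Proof of the entropy corollary}
Suppose that $\pi_\Omega^\star(s,a) = 0$ for some $(s,a)$. Moving mass $\epsilon$ to $a$ from an action of positive probability changes the objective in \eqref{e-opt} by $\tau \epsilon \log(1/\epsilon) + O(\epsilon)$. This is positive for small $\epsilon > 0$, contradicting maximality. So every entry of $\pi_\Omega^\star$ is positive.

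At any $p' \in \Delta(\Ac)$ with positive entries, $\Omega$ is differentiable with $\nabla \Omega(p')_a = \tau(1 + \log p'_a)$. Since $\sum_a (p_a - p'_a) = 0$ for $p \in \Delta(\Ac)$, definition \eqref{e-bregman} gives
\[
D_\Omega(p,p') = \tau \sum_a p_a \log(p_a / p'_a) = \tau \KL(p \,\|\, p').
\]
Corollary~\ref{c-kl} is now the equality case of Theorem~\ref{t-main}, divided by $\tau$. \qed

\end{document}
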